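# Tight Inapproximability of Clustering in Schatten $p$-metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

For $1\le p\le 2$, the $k$-median and $k$-means problems with candidate centers admit fixed-parameter (FPT) approximation schemes in $\ell_p$-metrics of any dimension. We ask what happens when the points are matrices and the $\ell_p$-norm is applied to singular values. The case $p=1$ is the trace norm. Let $\kappa_p=2^{|1/p-1/2|}$. We show the following.

1. For every $p\neq2$, assuming Gap-ETH, no $f(k)n^{o(k)}$-time algorithm beats the factor $1+(\kappa_p-1)/e$ for $k$-median or the factor $1+(\kappa_p^2-1)/e$ for $k$-means.
2. For $1\le p\le4$, both factors are achieved in FPT time, up to any $\varepsilon>0$. In particular, the FPT threshold of $k$-means in the trace norm is exactly $1+1/e$.
3. As $p\to\infty$, the thresholds tend to those of general metrics.

Behind these results is an exact computation of the gap number of Cohen-Addad and Karthik. For $1\le p\le 4$, the largest gap with which *every* bipartite graph can be realized in the Schatten $p$-metric is $\kappa_p$. The upper bound comes from a new and sharp comparison between Schatten distances and Hilbert distances.

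## 1 Introduction

An instance of discrete clustering consists of points $\mathcal P$ and candidate centers $\mathcal C$ in a metric space, together with an integer $k$. The goal is to choose $k$ centers $S\subseteq\mathcal C$ minimizing $\sum_{u\in\mathcal P}\mathrm{dist}(u,S)^z$. This is $k$-median when $z=1$ and $k$-means when $z=2$.

Two regimes are well understood in FPT time, that is, time $f(k)n^{O(1)}$. In general metrics, the optimal factors under Gap-ETH are $1+2/e$ and $1+8/e$ [CGK+19, Man20]. A recent preprint attains the first in polynomial time [Ope26]. In $\ell_p$-metrics with $1\le p\le2$, dimension-free coresets give approximation schemes [HV20, CSS21]. Recent work extends such schemes to other objectives [ABB+23] and bounds their running time from below [CKSS26, KM26].

Cohen-Addad and Karthik [CK19] explained this contrast geometrically. The reduction of Guha and Khuller [GK99] puts the incident pairs of a set system at distance 1 and the other element–set pairs at distance 3. The *gap number* of [CK19] measures how much of this ratio survives in $\ell_p$. Their $\ell_1$ gadget gives $(r+1)/(r-1)$ for hypergraphs of arity $r$, and they observe that a Euclidean gap valid for all set systems would refute Gap-ETH. In $\ell_\infty$, on the other hand, the gap is 3 for every arity.

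**"Commutative" vs "Noncommutative".** The Schatten $p$-norm of a matrix is the $\ell_p$-norm of its singular values. It is a standard way to compare covariance matrices and quantum states. For $1<p<\infty$ it has the same type and cotype as $\ell_p$, so one might expect it to behave in the same way. We ask:

> *What gap survives, for all set systems, when $\ell_p$ is replaced by its noncommutative version? What does this gap imply for clustering?*

For $1\le p\le4$ with $p\ne2$, the answer turns out to lie strictly between the two regimes above.

**Previous Approaches.** To our knowledge, the best FPT factors known for Schatten metrics with $p\neq 2$ were those of general metrics, and approximation schemes had not been ruled out for any finite $p$. The NP-hardness results for $\ell_p$ [CK19, CKL22] apply to diagonal matrices, but they do not exclude such schemes.

Anticommuting matrices were used for hardness in the trace norm by Briët, Regev and Saket [BRS17]. A qualitative relative of our gadget is the failure of Krivine–Maurey stability in noncommutative $L_p$ spaces [Mar97].

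Closest to our upper bound are the comparisons between Schatten and Hilbert distances obtained from the noncommutative Mazur map [Ric15, ANN+18, KNT21]. These hold up to constant factors. Since our whole question concerns a number between 1 and 3, we need a comparison that loses nothing.

### 1.1 Our Results

Throughout, $p\ge 1$ is finite and $\kappa_p=2^{|1/p-1/2|}$.

**Theorem 1.1** (Informal statement of Theorems 5.1 and 6.2)**.** *Let $1\le p\le4$ and $z\in\{1,2\}$. Assuming Gap-ETH, the infimum of the approximation factors achievable in FPT time for discrete clustering in the Schatten $p$-metric is $1+(\kappa_p^z-1)/e$. The lower bound holds for all $p\ge1$.*

Let $\Gamma_p$ be the infimum, over all bipartite graphs, of the gap number in the Schatten $p$-metric (Definition 3.1).

**Theorem 1.2** (Lemmas 3.2, 3.3, 4.5 and 4.6)**.** *We have $\Gamma_p\ge\kappa_p$ for all $p$, with equality for $1\le p\le4$. Moreover, $\Gamma_p\to3$ as $p\to\infty$.*

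Thus the formula cannot hold for every $p$. We do not determine $\Gamma_p$ for $p>4$.

| Metric | Gap | Discrete $k$-median | Discrete $k$-means |
|---|---|---|---|
| General [CGK+19] | $3$ | $1+2/e$ | $1+8/e$ |
| $\ell_p$, $1\le p\le2$ [HV20] | $1$ | $1$ | $1$ |
| Trace norm | $\sqrt2$ | $1+(\sqrt2-1)/e\approx1.152$ | $1+1/e\approx1.368$ |
| Schatten, $1\le p\le4$ | $\kappa_p$ | $1+(\kappa_p-1)/e$ | $1+(\kappa_p^2-1)/e$ |
| Schatten, $p\to\infty$ | $\to3$ | $\to1+2/e$ | $\to1+8/e$ |

Table 1: Optimal FPT factors under Gap-ETH. The last three rows are proved here.

### 1.2 Proof Overview

**The gadget.** Tensor products of Pauli matrices can commute or anticommute according to any bipartite pattern. The two cases give the same Frobenius distance, but their Schatten $p$-distances differ by the factor $\kappa_p$. Hashing, in the spirit of the communication protocols of [CK19], brings the matrices down to polynomial size.

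**Optimality of the gadget.** For $p<4$, $p\ne2$, we write $\|x-y\|_p^p$ as an integral over scales $s$ involving $\log\det(I+s^2(x-y)^2)$. At each scale we lift the points to positive definite matrices of twice the size. The determinant is then invariant under a large group. We bound it from both sides by Hilbertian expressions that differ by a single inner product, and we use the group to make that inner product vanish on average. Finally, Hilbert distances cannot follow a random incidence pattern.

**The algorithm.** When one bipartite graph cannot be realized with gap $\lambda$, the candidate centers split into few cells, within which the relevant distances agree up to a factor of about $\lambda$. We guess the cells of the optimal centers and apply submodular maximization. This part combines known tools.

### 1.3 Organization of the Paper

Section 2 lists the results we use. Section 3 builds the gadgets, and Section 4 proves that the first of them is optimal for $p\le 4$. Sections 5 and 6 give the hardness result and the algorithm. Section 7 lists open problems.

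## 2 Preliminaries

**Notations.** We write $\|x\|_p$ for the Schatten $p$-norm, and $\langle x,y\rangle=\mathrm{tr}(xy)$ for Hermitian $x,y$. The map $x\mapsto2^{-1/p}\begin{pmatrix}0&x\\x^*&0\end{pmatrix}$ is an isometry, so we may assume that all points are Hermitian. Logarithms are natural unless indicated. In computational statements, $p$ is a fixed rational number, matrices are given by their rational entries, and $n$ is the input size. Gap-ETH refers to its randomized version.

**Theorem 2.1** ([Man20, Corollary 2])**.** *Assume Gap-ETH. For every $\delta>0$ and every function $f$, no $f(k)N^{o(k)}$-time algorithm approximates Max $k$-Coverage on inputs of size $N$ within $1-1/e+\delta$, even when some $k$ sets are promised to cover the universe.*

**Theorem 2.2** ([CSS21])**.** *In an $n$-point metric, one can compute in randomized polynomial time a set of $\mathrm{poly}(k/\delta)\log n$ positively weighted points that preserves the $k$-median (or $k$-means) cost of every set of $k$ centers within $1\pm\delta$.*

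**Theorem 2.3** ([CCPV11])**.** *A nonnegative monotone submodular function can be maximized over a matroid within $1-1/e$ in expectation, in polynomial time.*

**Fact 2.4.**

(a) [Bha03] *For positive definite $P,Q$, we have $\|\log P-\log Q\|_4\le\|\log(P^{-1/2}QP^{-1/2})\|_4$.*

(b) [BCL94] *For $p\ge2$ and independent uniform signs $\sigma_i$, we have $\mathbb E\|\sum_i\sigma_ix_i\|_p^2\le(p-1)\sum_i\|x_i\|_p^2$.*

Suppose that Hermitian matrices $A,B$ have orthonormal eigenvectors $e_i,f_j$ with eigenvalues $a_i,b_j$. As in [NS09], we use their *overlaps* $w_{ij}=|e_i^*f_j|^2$. These form a doubly stochastic matrix, and every real function $F$ satisfies

$$\|F(A)-F(B)\|_2^2=\sum_{i,j}w_{ij}\,(F(a_i)-F(b_j))^2.\tag{1}$$

## 3 Gadget Constructions via Noncommuting Matrices

**Definition 3.1** (Gap realization, after [CK19])**.** *A map $\tau$ from the vertices of a bipartite graph $G$ to a metric space is a $\lambda$-gap realization if, for some $\beta>0$:*

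*(i) adjacent vertices are at distance at most $\beta$;*

*(ii) non-adjacent vertices on opposite sides are at distance at least $\lambda\beta$.*

*It is* exact *if equality always holds in (i). Let $g_p(G)$ be the supremum of the gaps of realizations by matrices of any size in the Schatten $p$-metric, and let $\Gamma_p=\inf_Gg_p(G)$.*

The definition in [CK19] requires exactness. Our gadgets are exact and our upper bounds do not assume exactness, so Theorem 1.2 holds under either convention. The triangle inequality gives $\Gamma_p\le3$.

Let $H^*(t)$ be the incidence graph between $[t]$ and all its subsets, and let $H^*(t,r)$ be its restriction to subsets of size $r$. A realization of $H^*(t)$ yields one of every bipartite graph with $t$ left vertices.

**Lemma 3.2.** *For all $p$ and $t$, the graph $H^*(t)$ has an exact $\kappa_p$-gap realization by symmetric $\{0,\pm1\}$-matrices of size $2^t$.*

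*Proof.* Let $X_j$ and $Z_j$ act as $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ on the $j$th factor of $(\mathbb R^2)^{\otimes t}$. Put $\tau(i)=Z_i$. For $K\subseteq[t]$, put $\tau(K)=\prod_{j\notin K}X_j$ if $p\le2$, and $\tau(K)=\prod_{j\in K}X_j$ if $p>2$.

Let $a=\tau(i)$ and $b=\tau(K)$, so that $(a-b)^2=2I-ab-ba$. If $X_i$ occurs in $b$, then $ab=-ba$ and $\|a-b\|_p=2^{1/2}\,2^{t/p}$. Otherwise $ab=ba$ is a traceless involution. Half of the singular values of $a-b$ are then 2 and the rest are 0, so $\|a-b\|_p=2^{1-1/p}\,2^{t/p}$. The ratio of the two distances is $\kappa_p$, and the smaller one occurs when $i\in K$. ∎

**Lemma 3.3.** *For every integer $q\ge2$, the graph $H^*(t)$ has an exact realization with gap $3q^{-2/p}/(1+2q^{-1/2})$ by rational symmetric matrices of size $q^{t+1}$. For $q=\lceil p^2\rceil$, this gap tends to 3 as $p\to\infty$.*

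*Proof.* Index the coordinates by $v\in\mathbb Z_q^{\{0,\dots,t\}}$. Let $E_i$ project onto the coordinates with $v_i=0$. Let $F_K$ average over the translations by multiples of the indicator vector of $K\cup\{0\}$. Put $\tau(i)=E_i-I/2$ and $\tau(K)=-F_K$.

Each translation orbit has $q$ elements, and on it $F_K$ projects onto the constant vector. If $i\in K$, then $E_i$ selects exactly one coordinate of each orbit. So the spectrum of $E_i+F_K$ is the same for all edges and lies in $[0,1+q^{-1/2}]$. All singular values of $\tau(i)-\tau(K)$ are therefore at most $1/2+q^{-1/2}$.

If $i\notin K$, then $E_i$ is the identity on a $1/q$ fraction of the orbits. Hence a $q^{-2}$ fraction of the singular values equal $3/2$. ∎

## 4 Optimality of the Gadget for $1\le p\le4$

### 4.1 Two Elementary Inequalities

The first lemma refines Fiedler's lower bound on the determinant of a sum [Fie71].

**Lemma 4.1.** *Let $P,Q$ be positive definite, with eigenvalues $p_i,q_j$ and overlaps $w_{ij}$. Then $\log\det(P+Q)\ge\sum_{i,j}w_{ij}\log(p_i+q_j)$.*

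*Proof.* Let $P_s=\min(P,s)$, defined through the eigenvalues. Since $P_s\preceq sI$, for all but finitely many $s>0$,

$$\frac d{ds}\log\det(P_s+Q)=\mathrm{tr}\big(\mathbf 1_{P>s}(P_s+Q)^{-1}\big)\ge\mathrm{tr}\big(\mathbf 1_{P>s}(sI+Q)^{-1}\big)=\sum_{i,j}\frac{w_{ij}\mathbf 1_{p_i>s}}{s+q_j}.$$

Integrate over $s\in(0,\infty)$ and add $\log\det Q=\sum_{i,j}w_{ij}\log q_j$. ∎

Let $\phi$ be the odd increasing function defined by

$$\phi(a)^2=\log\cosh a-\tfrac12\tanh^2a=\int_0^{|a|}\tanh^3s\,ds.$$

**Lemma 4.2.** *For all real $a,b$,*

$$(\phi(a)-\phi(b))^2+\tfrac12(\tanh a-\tanh b)^2\le4\log\cosh\tfrac{a-b}2.$$

*Proof.* Let $\psi(u)=-\log(1-u)-u=\sum_{j\ge2}u^j/j$, so that $2\phi(a)^2=\psi(\tanh^2a)$. Put $r=(a-b)/2$. Since $\cosh(a-b)=\cosh a\cosh b\,(1-\tanh a\tanh b)$, the left side equals

$$\log\cosh2r+\psi(\tanh a\tanh b)-2\phi(a)\phi(b).\tag{2}$$

If $ab\ge0$, Cauchy–Schwarz on the power series gives $\psi(\tanh a\tanh b)\le2\phi(a)\phi(b)$. The claim then follows from $\cosh2r\le\cosh^4r$.

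Otherwise assume $a>0>b$, so that $a+|b|=2r$. On $(0,\infty)$ the function $\tanh$ is log-concave. So is $\phi^2$, being the integral from 0 of a log-concave function. Hence $\tanh a\tanh|b|\le\tanh^2r$ and $\phi(a)\phi(|b|)\le\phi(r)^2$. Also, $\psi(-u)$ increases with $u\ge0$. So (2) is at most its value at $(a,b)=(r,-r)$, which is $4\phi(r)^2+2\tanh^2r=4\log\cosh r$. ∎

### 4.2 A Single Scale

For Hermitian $x$, define

$$h(x)=\log\det(I+x^2),\qquad\bar h(x)=\|x\|_2^2-h(x)\ge0.$$

**Proposition 4.3.** *Let $x_1,\dots,x_m$ be Hermitian $d\times d$ matrices. There is a map $\Psi=(\Phi,T)$, from Hermitian $d\times d$ matrices to pairs of Hermitian $2d\times2d$ matrices, such that $\sum_i\Phi(x_i)=0$ and, for all $x,y$,*

$$\|\Psi(x)-\Psi(y)\|_2^2\le4h(x-y),\tag{3}$$

$$2h(\sqrt2(x-y))\le\|\Psi(x)-\Psi(y)\|_2^2+2\langle\Phi(x),\Phi(y)\rangle,\tag{4}$$

$$\|\Phi(y)\|_2^2\le\frac{C_0}m\sum_i\bar h(x_i-y).\tag{5}$$

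*Here $C_0$ is an absolute constant.*

*Proof.* **The lift.** Let

$$J=\begin{pmatrix}0&-iI\\iI&0\end{pmatrix},\qquad\mathbb G=\{g:gJg^*=J\},\qquad g_x=\begin{pmatrix}I&0\\2x&I\end{pmatrix}.$$

The group $\mathbb G$ is closed, is stable under adjoints, and contains $g_x$ for every Hermitian $x$.

Call a Hermitian matrix $A$ *odd* if $JAJ=-A$. The positive definite elements of $\mathbb G$ are exactly the matrices $e^A$ with $A$ odd. Odd matrices have trace zero. An odd function of an odd matrix is odd, and an even function of it commutes with $J$.

For an element $g\in\mathbb G$ chosen below, put

$$A_x=\log(gg_xg_x^*g^*),\qquad\Phi(x)=\phi(A_x),\qquad T(x)=2^{-1/2}\tanh A_x.$$

**Centering.** We choose $g$ by a variational argument similar to Tyler's normalization [Tyl87]. Let $F(a)=\int_0^a\phi$, and let $g$ minimize $\sum_i\mathrm{tr}\,F(A_{x_i})$. Since $F\ge0$ and $F(a)\to\infty$ as $|a|\to\infty$, the sublevel sets in $\mathbb G$ are compact. So a minimizer exists.

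For odd $H$, replace $g$ by $e^{sH/2}g$ and differentiate at $s=0$. This gives $\mathrm{tr}\big(H\sum_i\phi(A_{x_i})\big)=0$. The sum is itself odd, so taking $H$ equal to it shows that $\sum_i\Phi(x_i)=0$.

Now fix $x,y$ and write $A=A_x$, $B=A_y$, $P=e^A$, $Q=e^B$. Let $\theta_1,\dots,\theta_d$ be the eigenvalues of $y-x$. The matrix $P^{-1}Q$ is similar to $g_{y-x}g_{y-x}^*$, which splits into $2\times2$ blocks of determinant 1 and trace $2+4\theta_j^2$. Hence the odd matrix $R=\log(P^{-1/2}QP^{-1/2})$ has eigenvalues $\pm r_j$, where

$$\cosh r_j=1+2\theta_j^2.\tag{6}$$

**Proof of (3).** As $\det P=1$, equation (6) gives

$$\det\tfrac{P+Q}2=\prod_j\tfrac{1+\cosh r_j}2=e^{h(x-y)}.$$

In other words, $h(x-y)$ is the S-divergence [Sra16] of $P$ and $Q$. By Lemma 4.1 and $\mathrm{tr}A=\mathrm{tr}B=0$,

$$h(x-y)\ge\sum_{i,j}w_{ij}\log\frac{e^{a_i}+e^{b_j}}2=\sum_{i,j}w_{ij}\log\cosh\frac{a_i-b_j}2.$$

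Lemma 4.2 and (1) now give (3).

**Proof of (4).** Let the columns of the $2d\times d$ matrix $V$ form an orthonormal basis of $\ker(J-I)$. In an eigenbasis of $J$, any odd $C$ is block off-diagonal. So $\sinh C$ is block off-diagonal, while $\cosh C$ has two diagonal blocks with the same spectrum. Therefore

$$V^*e^CV=V^*(\cosh C)V,\qquad\log\det(V^*e^CV)=\tfrac12\,\mathrm{tr}\log\cosh C.$$

Put $W=P^{-1/2}V$. Taking $C=R$ and $C=-A$ gives

$$\log\det(W^*QW)=h(\sqrt2(x-y)),\qquad\log\det(W^*W)=\tfrac12\,\mathrm{tr}\log\cosh A.$$

The orthogonal projection onto the range of $W$ is

$$\Pi=W(W^*W)^{-1}W^*=e^{-A/2}\,\tfrac{I+J}2\,(\mathrm{sech}A)\,e^{-A/2}=\tfrac12\big(I-\tanh A+J\,\mathrm{sech}A\big).$$

The matrix $M=I-\Pi+Q\Pi$ is block triangular with respect to $\Pi$. So $\det M=\det(W^*QW)/\det(W^*W)$, that is,

$$\log\det(MM^*)=2h(\sqrt2(x-y))-\mathrm{tr}\log\cosh A.\tag{7}$$

Let $D=(I+Q^2)/2$. Then

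$$\log\det D=\mathrm{tr}\log\cosh B,\qquad D^{-1}=I-\tanh B,\qquad D^{-1}(Q^2-I)=2\tanh B.$$

We have $MM^*=I-\Pi+Q\Pi Q$. Applying $\log u\le u-1$ to the eigenvalues of $D^{-1}MM^*$, which are positive, gives

$$\log\det(MM^*)-\log\det D\le\mathrm{tr}(D^{-1}MM^*)-2d=2\,\mathrm{tr}(\Pi\tanh B)=-\mathrm{tr}(\tanh A\tanh B).$$

The equalities use that $\tanh B$ and $J(\mathrm{sech}A)\tanh B$ are traceless, since conjugation by $J$ negates both. Together with (7), we obtain

$$2h(\sqrt2(x-y))\le\mathrm{tr}\log\cosh A+\mathrm{tr}\log\cosh B-\mathrm{tr}(\tanh A\tanh B).$$

By the definition of $\phi$, the right side equals $\|\Phi(x)\|_2^2+\|\Phi(y)\|_2^2+\|T(x)-T(y)\|_2^2$. This is (4).

**Proof of (5).** The series for $\psi$ gives $\tanh^2a\le2|\phi(a)|$. Since $2\phi\phi'=\tanh^3$, it follows that $|\phi'|\le|\tanh|$. Hence

$$(\phi(a)-\phi(b))^2\le(a-b)^2(\tanh^2a+\tanh^2b).$$

Note that $w_{ij}(a_i-b_j)^2=|e_i^*(A-B)f_j|^2$. By (1) and Cauchy–Schwarz,

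$$\begin{aligned}\|\Phi(x)-\Phi(y)\|_2^2&\le\mathrm{tr}\big((A-B)^2(\tanh^2A+\tanh^2B)\big)\\&\le2\|A-B\|_4^2\big(\|\Phi(x)\|_2+\|\Phi(y)\|_2\big)\\&\le4\|A-B\|_4^4+\tfrac12\|\Phi(x)\|_2^2+\tfrac12\|\Phi(y)\|_2^2.\end{aligned}$$

By Fact 2.4(a), $\|A-B\|_4^4\le2\sum_jr_j^4$. By (6), $r_j^4=O(\min(\theta_j^4,\theta_j^2))$, so this sum is $O(\bar h(x-y))$.

Average the displayed inequality over $x=x_1,\dots,x_m$. By centering, its left side becomes $\|\Phi(y)\|_2^2+\frac1m\sum_i\|\Phi(x_i)\|_2^2$. Rearranging gives (5). ∎

To combine scales, apply the proposition to $sx_1,\dots,sx_m$ for each $s>0$. We write $\Psi_s(y)=(\Phi_s(y),T_s(y))$ for the resulting map evaluated at $sy$. The centering objective is continuous in $(s,g)$ and attains its minimum for each $s$, so the minimizer can be chosen measurably in $s$.

### 4.3 The Range $1\le p\le2$

**Theorem 4.4.** *Let $1\le p\le2$, and let $x_1,\dots,x_m$ be Hermitian matrices. There is a map $\Psi=(\Phi,T)$ into a direct sum of two real Hilbert spaces such that $\sum_i\Psi(x_i)=0$ and, for all Hermitian $x,y$,*

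$$\|\Psi(x)-\Psi(y)\|^2\le\|x-y\|_p^p\le\kappa_p^p\Big(\|\Psi(x)-\Psi(y)\|^2+2\langle\Phi(x),\Phi(y)\rangle\Big).$$

*Proof.* For $p=2$, take $\Phi=0$ and let $T$ be a translation.

For $p<2$, let $c_p=\int_0^\infty\log(1+s^2)s^{-p-1}ds<\infty$, and let $d\varsigma=s^{-p-1}ds/(4c_p)$. Rescaling $s$ for each eigenvalue gives

$$\int4h(sx)\,d\varsigma=\|x\|_p^p,\qquad\int2h(\sqrt2sx)\,d\varsigma=2^{p/2-1}\|x\|_p^p=\kappa_p^{-p}\|x\|_p^p.$$

Translate each $T_s$ so that $\sum_iT_s(x_i)=0$. This preserves (3) and (4). Now $\Psi_s(y)$ is the average of the vectors $\Psi_s(y)-\Psi_s(x_i)$, so by (3) the function $\Psi(y)=(\Psi_s(y))_{s>0}$ lies in $L_2(\varsigma)$. Integrating (3) and (4) proves the theorem. ∎

**Lemma 4.5.** *For $1\le p\le2$ and $t\ge2$, we have $g_p(H^*(2t,t))^p\le\kappa_p^p\,(1+12/\sqrt t)$.*

*Proof.* Take a $\lambda$-gap realization with $\beta=1$, and identify vertices with their images. Any two left vertices are within distance 2, and any left and right vertex are within distance 3. Apply Theorem 4.4 to the $2t$ left vertices. Since their $\Psi$-images sum to zero, $\|\Psi(y)\|\le3^{p/2}\le3$ for every right vertex $y$.

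Split the left vertices into $t$ fixed pairs. In each pair, independently and uniformly, name one vertex $u_i$ and the other $v_i$. Let $y$ be the right vertex adjacent to exactly $v_1,\dots,v_t$, and put $\Xi=\frac1t\sum_i(\Psi(u_i)-\Psi(v_i))$.

Use the upper inequality of Theorem 4.4 for $(u_i,y)$ and the lower one for $(v_i,y)$. Since $2\sum_i\Phi(u_i)=\sum_i(\Phi(u_i)-\Phi(v_i))$, we get

$$\frac{\lambda^p}{\kappa_p^p}-1\le\frac1t\sum_i\big(\|\Psi(u_i)\|^2-\|\Psi(v_i)\|^2\big)-\big\langle\Xi,(\Phi(y),2T(y))\big\rangle.$$

The first term has expectation zero, and the second has absolute value at most $6\|\Xi\|$. Finally, $\Xi$ is an average of $t$ independent symmetric vectors of norm at most 2, so $\mathbb E\|\Xi\|\le2/\sqrt t$. ∎

**Remark.** Theorem 4.4 also gives a sharp Poincaré inequality. For $1\le p\le 2$ and a connected regular graph with normalized second eigenvalue $\lambda_2$, applying the usual Poincaré inequality to $\Psi$ yields

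$$\mathbb E_{i,j}\|x_i-x_j\|_p^p\le\frac{2^{1-p/2}}{1-\lambda_2}\;\mathbb E_{i\sim j}\|x_i-x_j\|_p^p.$$

To see that $2^{1-p/2}$ cannot be lowered, take graphs whose density and $\lambda_2$ both tend to zero, and set $x_i=Z_i\prod_{j<i,\,j\not\sim i}X_j$.

### 4.4 The Range $2<p\le4$

In this range the integral of $h$ diverges, so we integrate $\bar h$. The resulting kernel is no longer a squared Hilbert distance, and we compensate by randomizing both sides of the graph. Let $\mathrm{IP}_t$ be the bipartite graph whose sides are copies of $\mathbb F_2^{4t}\setminus\{0\}$, with orthogonal vectors adjacent.

**Lemma 4.6.** *For $2<p\le4$, we have $g_p(\mathrm{IP}_t)^p\le\kappa_p^p+O(t^{-1/2})$, with an absolute implied constant.*

*Proof.* The distances in a fixed finite configuration are continuous in $p$, so it suffices to treat $p<4$. Take a $\lambda$-gap realization with $\beta=1$. The graph has diameter at most 3. After a translation, all its images lie in the ball $\mathcal B$ of radius 3 around 0.

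**The kernel.** Define $\Psi_s$ using the images of all the left vertices. Let

$$c_p=\int_0^\infty(s^2-\log(1+s^2))s^{-p-1}ds<\infty,\qquad d\varsigma=\frac{s^{-p-1}ds}{4c_p},$$

so that $\int4\bar h(sx)\,d\varsigma=\|x\|_p^p$. By (5), $\Phi(y)=(\Phi_s(y))_s$ lies in $L_2(\varsigma)$ and has norm $O(1)$ for $y\in\mathcal B$. Define

$$N(x,y)=\int\Big(4s^2\|x-y\|_2^2-\|\Psi_s(x)-\Psi_s(y)\|_2^2\Big)\,d\varsigma.$$

By (3) and (4), the integrand lies between $4\bar h(s(x-y))$ and $2\bar h(\sqrt2s(x-y))+2\langle\Phi_s(x),\Phi_s(y)\rangle$. As $\kappa_p^p=2^{p/2-1}$, we get

$$\|x-y\|_p^p\le N(x,y)\le\kappa_p^p\|x-y\|_p^p+2\langle\Phi(x),\Phi(y)\rangle.\tag{8}$$

In particular, $N=O(1)$ on $\mathcal B\times\mathcal B$.

Extend $N$ bilinearly, and $\Phi$ and $\Psi_s$ linearly, to finitely supported signed measures $\omega$ on $\mathcal B$. Write $\bar\omega=\sum_x\omega(x)x$. If $\omega$ has total mass zero and $\bar\omega=0$, then expanding the squares gives

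$$N(\omega,\omega)=2\int\|\Psi_s(\omega)\|_2^2\,d\varsigma\ge0.$$

More generally, if $\omega$ has total mass zero and $\sum_x|\omega(x)|\le4$, then

$$N(\omega,\omega)\ge-O(\|\bar\omega\|_p).\tag{9}$$

To see this when $\eta=\|\bar\omega\|_p>0$, apply the previous case to $\omega-\eta(\delta_{\bar\omega/\eta}-\delta_0)$ and use that $N$ is bounded.

**A random pattern.** For $i\in[t]$, consider the left vertices $u_i=e_i$ and $u_i'=e_{t+i}$, and the right vertices

$$y_i=e_1+\dots+e_t+e_{2t+i},\qquad y_i'=e_{t+1}+\dots+e_{2t}+e_{3t+i}.$$

Apply a uniformly random invertible linear map to these left vertices, and its inverse transpose to these right vertices. This preserves adjacency. Each side, taken alone, becomes a uniformly random linearly independent tuple.

Let $\mu,\mu',\nu,\nu'$ be the empirical measures of the images of $(u_i),(u_i'),(y_i),(y_i')$. Put $\xi=\mu-\mu'$ and $\zeta=\nu-\nu'$. All pairs $(u_i,y_j)$ and $(u_i',y_j')$ are non-edges, while all pairs $(u_i,y_j')$ and $(u_i',y_j)$ are edges. So (8) gives

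$$2\lambda^p-2\kappa_p^p\le N(\xi,\zeta)+O\big(\|\Phi(\mu)\|+\|\Phi(\mu')\|\big).$$

Applying (9) to $\xi-\zeta$ gives

$$2N(\xi,\zeta)\le N(\xi,\xi)+N(\zeta,\zeta)+O\big(\|\bar\xi\|_p+\|\bar\zeta\|_p\big).$$

We now take expectations. The law of the left tuple is invariant under each swap $u_i\leftrightarrow u_i'$. So the cross terms of $N(\xi,\xi)$ vanish in expectation, and $\mathbb EN(\xi,\xi)=O(1/t)$. The same symmetry and Fact 2.4(b) give $\mathbb E\|\bar\xi\|_p=O(t^{-1/2})$. Both bounds also hold for $\zeta$.

For $i\ne j$, the pair $(u_i,u_j)$ is a uniform pair of distinct left vertices. Since $\Phi$ sums to zero over the left vertices, $\mathbb E\langle\Phi(u_i),\Phi(u_j)\rangle\le0$. Hence $\mathbb E\|\Phi(\mu)\|^2=O(1/t)$, and likewise for $\mu'$. The lemma follows. ∎

Letting $t\to\infty$ in Lemmas 4.5 and 4.6 completes the proof of Theorem 1.2.

## 5 Inapproximability of $k$-median and $k$-means with Matrices of Polynomial Size

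**Theorem 5.1.** *Fix $p\ge1$, $z\in\{1,2\}$ and $\varepsilon>0$. Let $\lambda>1$ be the gap of Lemma 3.2, or the gap of Lemma 3.3 for a fixed $q$. Assuming Gap-ETH, no $f(k)n^{o(k)}$-time algorithm approximates discrete clustering in the Schatten $p$-metric within $1+(\lambda^z-1)/e-\varepsilon$.*

*Proof.* Suppose such an algorithm exists, and let $\eta>0$ be a small constant. Take a coverage instance of size $N$ in which some $k$ sets cover the universe. We will find $k$ sets that cover a $1-1/e+\eta/40$ fraction of it, contradicting Theorem 2.1.

**Making the sets small.** Sample $m=O(\eta^{-2}k\log N)$ elements independently, treating repetitions as distinct. By Hoeffding's inequality and a union bound, with high probability the coverage fraction of every $k$ sets is preserved within $\eta/40$. So it suffices to cover a $1-1/e+\eta/20$ fraction of the sample.

Run the greedy algorithm as long as some set covers more than $2m/k$ new elements. Suppose it makes $j$ steps and covers a fraction $\alpha\ge2j/k$. If $\alpha\ge\eta/2$, finish the greedy algorithm. The uncovered fraction is then at most

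$$(1-\alpha)(1-1/k)^{k-j}\le e^{-1-\alpha/2}\le1/e-\eta/20,$$

and we are done.

Otherwise, delete the covered elements and keep the full budget $k$. The remaining universe $U$ can still be covered by $k$ sets, and every set now has at most $2m/k$ elements. It suffices to cover a $1-1/e+\eta$ fraction of $U$.

**The embedding.** Let $t=\lceil2m/(k\eta)\rceil=O_\eta(\log N)$. Take a polynomial-size family $\mathcal H$ of maps $U\to[t]$ under which any two distinct elements collide with probability at most $1/t$ [CW79]. Let $\tau$ be the exact $\lambda$-gap realization of $H^*(t)$. For each element $u$ and each set $S$, create the point and the candidate center

$$x_u=\bigoplus_{\pi\in\mathcal H}\tau(\pi(u)),\qquad y_S=\bigoplus_{\pi\in\mathcal H}\tau(\pi(S)).$$

These matrices have size $|\mathcal H|\,2^{O(t)}=N^{O_\eta(1)}$. Put $\beta'=|\mathcal H|^{1/p}\beta$.

**Completeness.** If $u\in S$, then $\|x_u-y_S\|_p=\beta'$. So a cover gives a solution of cost $|U|\beta'^z$.

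**Soundness.** If $u\notin S$, then $\pi(u)\in\pi(S)$ for at most an $\eta$ fraction of $\mathcal H$. Hence $\|x_u-y_S\|_p\ge\lambda_\eta\beta'$, where $\lambda_\eta^p=\eta+(1-\eta)\lambda^p$. So $k$ sets that leave a fraction $\vartheta$ of $U$ uncovered cost at least $(1+\vartheta(\lambda_\eta^z-1))\,|U|\beta'^z$.

The assumed algorithm therefore returns sets with $\vartheta(\lambda_\eta^z-1)\le(\lambda^z-1)/e-\varepsilon$. For small enough $\eta$, this forces $\vartheta\le1/e-\eta$, as required. ∎

The hardness from Lemma 3.2 also holds for density matrices. Indeed, for $d\times d$ inputs, the map $x\mapsto(I+(x\oplus-x))/(2d)$ sends symmetric involutions to density matrices and scales all distances equally.

## 6 A Matching Algorithm

The next proposition combines the coreset and submodular framework of [CGK+19] with the disambiguation procedure for partial concept classes of Alon, Hanneke, Holzman and Moran [AHHM21]. It is a gap analogue of the approximation schemes for coverage in bounded VC dimension [BKL12, BCM26].

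**Proposition 6.1.** *Let $G$ be a bipartite graph with $D$ left vertices, and let $1<\lambda\le4$. On rational metrics with no $\lambda$-gap realization of $G$, discrete clustering has a randomized $(1+(\lambda^z-1)/e+\varepsilon)$-approximation running in time $2^{k\log^2(2k)\,\mathrm{poly}(D/\varepsilon)}n^{O(1)}$.*

*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon$, and put $\lambda'=(1+\delta)\lambda$. By Theorem 2.2, we may work with points $u_1,\dots,u_m$ of weights $w_i$, where $m=\mathrm{poly}(k/\delta)\log n$. Write $v_c(i)=w_i\,\mathrm{dist}(u_i,c)^z$.

Fix an optimal solution. Let $o_i$ be the cost it pays for $u_i$, so that $\mathrm{OPT}=\sum_io_i$. Guess $o_{\max}=\max_io_i$ among the values $v_c(i)$. The case $o_{\max}=0$ is trivial.

**Tests.** Take the thresholds $\theta=(\delta o_{\max}/m)(1+\delta)^j$ for $j=0,1,\dots$, up to the first that is at least $o_{\max}$. A *test* is a pair $(i,\theta)$, and its *radius* is $\rho=(\theta/w_i)^{1/z}$. There are $L=O(m\delta^{-1}\log(m/\delta))$ tests.

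On this test, a center $c$ is *near* if $\mathrm{dist}(u_i,c)\le\rho$ and *far* if $\mathrm{dist}(u_i,c)\ge\lambda'\rho$. It may be neither. A set of tests is *shattered* by $F\subseteq\mathcal C$ if every near/far pattern on it is attained by some member of $F$.

We claim that a shattered set has at most $V=O(D\delta^{-1}\log(2/\delta))$ tests. Consider its test of smallest radius $\rho_0$, and any other test, of radius $\rho$. There are two centers, both near on the first test, that have opposite outcomes on the second. The triangle inequality gives $(\lambda'-1)\rho\le2\rho_0$, so $\rho\le2\rho_0/\delta$.

The tests thus fall into $O(\delta^{-1}\log(2/\delta))$ groups, with radii within a factor $1+\delta$ in each group. A group of $D$ tests would give a $\lambda$-gap realization of $G$, with $\beta$ its largest radius. This proves the claim.

**Cells.** Let $s(F)$ count the sets of tests shattered by $F$, including the empty set when $F\ne\emptyset$. Fix a test, and let $F^{\rm near}$ and $F^{\rm far}$ be the members of $F$ with the two outcomes. Then

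$$s(F)\ge s(F^{\rm near})+s(F^{\rm far}).$$

Indeed, a set shattered by either part omits this test. If it is shattered by both parts, then $F$ also shatters it with the test added. Call the outcome whose part has the smaller count *rare*, breaking ties in a fixed way.

For each center $c$, start with $F=\mathcal C$ and scan the tests in a fixed order. Whenever $c$ has the rare outcome, record the test and replace $F$ by its members with that outcome. We always have $c\in F$, and each record at least halves $s(F)$. So at most $V\log_2(L+1)$ tests are recorded.

A *cell* consists of all centers with a given list of records. There are at most $2^{V\log_2^2(L+1)}$ cells, and they can be computed in time $(L+1)^{O(V)}n^{O(1)}$. The centers of a cell pass through the same sets $F$. On each test, either all of them have the rare outcome or none does. Hence no cell contains both a near and a far center for the same test.

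**Choosing the centers.** Guess the cells $F_1,\dots,F_k$ of the optimal centers, and put $U_i=\min_j\max_{c\in F_j}v_c(i)$. Let $\theta$ be the smallest threshold with $\theta\ge o_i$. The optimal center serving $u_i$ is near on $(i,\theta)$, so no center in its cell is far. Therefore

$$U_i\le\lambda'^z\theta\le\lambda'^z\big((1+\delta)o_i+\delta o_{\max}/m\big),\qquad\sum_iU_i\le(1+2\delta)\lambda'^z\,\mathrm{OPT}.$$

On the disjoint union of $F_1,\dots,F_k$, define

$$\mathrm{gain}(S)=\sum_i\max\Big(0,\ \max_{c\in S}\,(U_i-v_c(i))\Big).$$

This function is monotone and submodular. If $S$ has one center from each $F_j$, then its cost is exactly $\sum_iU_i-\mathrm{gain}(S)$. Theorem 2.3, applied to the partition matroid, gives such a set with expected cost at most

$$\Big(1-\frac1e\Big)\mathrm{OPT}+\frac1e\sum_iU_i\le\Big(1+\frac{\lambda^z-1}e+O(\delta)\Big)\mathrm{OPT}.$$

By Markov's inequality, the best of $O(1/\delta)$ runs is within $1+\delta$ of this bound with constant probability. We return the best solution over all guesses.

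**Running time.** The time is $2^{O(kV\log^2L)}n^{O(1)}$, where $\log L=O(\log(k/\delta)+\log\log n)$. If $kV\le\sqrt{\log n}$, then $kV(\log\log n)^2=O(\log n)$. Otherwise $\log\log n\le2\log(kV)$. In both cases the stated bound follows. ∎

**Theorem 6.2.** *For $1\le p\le4$, $z\in\{1,2\}$ and $\varepsilon>0$, discrete clustering in the Schatten $p$-metric has a randomized $(1+(\kappa_p^z-1)/e+\varepsilon)$-approximation running in time $2^{O_\varepsilon(k\log^2(2k))}n^{O(1)}$. For $p\le2$, the constant hidden in $O_\varepsilon$ is polynomial in $1/\varepsilon$.*

*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon$. Lemma 4.5 or Lemma 4.6 gives a graph $G$ with $g_p(G)<(1+\delta)\kappa_p$. For $p\le2$, it has $O(\delta^{-2})$ left vertices.

In polynomial time, compute rational upper estimates of all distances within a factor $1+\delta$, and take their shortest-path closure. This is a metric within $1+\delta$ of the true one, so it has no $(1+\delta)^2\kappa_p$-gap realization of $G$. Apply Proposition 6.1. ∎

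## 7 Open Problems

The main question left open is the value of $\Gamma_p$ for $p>4$. Lemma 3.3 beats the Pauli gadget for large $p$, and our integral representation diverges from $p=4$ onward. Is 4 the exact point at which the Pauli gadget stops being optimal?

Our thresholds concern FPT time with candidate centers. In polynomial time, is clustering in the trace norm strictly harder than in $\ell_1$? And if centers may be arbitrary matrices, does the trace norm admit an FPT approximation scheme?
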